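\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\hX}{\widehat{\mathcal X}^{\,N}}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Uc}{\mathcal U}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Id}{\mathrm{id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dv}{div}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}

\newtheorem{theorem}{Theorem}[section]
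\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Langevin exploration is an approximation scheme\\
for the semi-discrete quadratic Wasserstein energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\nu$ be a probability measure on a convex body $\Omega\subset\R^d$, $d\ge2$, whose density is
bounded above and away from zero. We consider the nonconvex energy
\[
 E(X)=\frac12W_2^2\Bigl(\nu,\frac1N\sum_{i=1}^N\delta_{x_i}\Bigr),\qquad X=(x_1,\dots,x_N),
\]
and its Euler--Langevin chain, which is a damped Lloyd iteration with Gaussian noise. We prove that
this chain approximates the global minimum $E_*$ to any relative accuracy in a logarithmic number of
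steps. Given $\varepsilon>0$, there are a step size and a constant temperature, both independent of $N$
in natural units, such that $\E[E(X_n)]\le(1+\varepsilon)E_*$ for all $N\ge2$, all initial
configurations of distinct sites in $\Omega$, and all $n\ge\exp(\varepsilon^{-C})\log N$. If the initial
sites are evenly spread, the number of steps does not depend on $N$.

We also show that no temperature feedback removes the factor $\log N$, that the noiseless iteration can
be trapped at three times the minimum, and that the theorem fails for unequal masses. The proof uses
no mixing estimate in the $dN$-dimensional configuration space. It combines a local-to-global
inequality for $E$, a multiscale Lyapunov function which keeps the sites from crowding, and a stability
estimate for the Laguerre barycenters which is uniform in $N$.

\medskip
\noindent\textbf{Keywords.} Semi-discrete optimal transport; uniform quantization; Lloyd algorithm;
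Langevin algorithm; global optimization; free energy.
\end{abstract}

\section{Introduction}

The uniform quantization problem asks for the best approximation of a probability measure by $N$ atoms
of equal mass. It is usually solved by a Lloyd iteration, which moves each site to the barycenter of its
balanced Laguerre cell. The energy is not convex, and the iteration may stop at a configuration which
is not optimal. Gu, Guo, and Zhang \cite{GGZ} proposed to add Gaussian noise. They proved that the
lowest energy seen by the resulting chain converges almost surely to the global minimum, and they
observed the escape from a local minimizer in an experiment with eight sites. As they point out, their
theorem holds for every temperature rule bounded away from zero and does not address finite-time
performance.

The question left open is how long one has to wait when $N$ is large. The general theory is not
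encouraging: the state space has dimension $dN$, the gradient is not Lipschitz, and low-temperature
mixing bounds are typically exponential in the dimension. We prove that, for any fixed relative
accuracy, the waiting time is of order $\log N$.

\subsection{Problem formulation}

\begin{assumption}\label{ass}
We have $d\ge2$ and $N\ge2$. The set $\Omega\subset\R^d$ is a convex body, and $\nu$ is a probability
measure on $\Omega$ with a Borel density satisfying $0<\underline\rho\le\rho\le\overline\rho<\infty$.
\end{assumption}

For $X\in(\R^d)^N$ put
\[
 \mu_X:=\frac1N\sum_{i=1}^N\delta_{x_i},\qquad E(X):=\frac12W_2^2(\nu,\mu_X),\qquad E_*:=\min E.
\]
The minimum $E_*$ is of order $N^{-2/d}$; see \eqref{eq:Hstar}. Let $\hX$ be the set of configurations
with distinct sites. For $X\in\hX$, let $b_i(X)$ be the $\nu$-barycenter of the cell which the optimal
transport sends to $x_i$, and let $b=(b_1,\dots,b_N)$. Then $E\in C^1(\hX)$ and
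$N\nabla E(X)=X-b(X)$; see \cite[Proposition~1]{MSS}.

Given a step size $h\in(0,1)$, a temperature $\theta>0$, and independent standard Gaussian vectors
$\xi_n$ in $\R^{dN}$, we study
\begin{equation}\label{eq:chain}
 X_{n+1}=X_n-hN\nabla E(X_n)+N^{-1/d}\sqrt{2h\theta}\,\xi_{n+1},\qquad X_0\in\hX.
\end{equation}
Each site travels the fraction $h$ of the way to its barycenter. It then receives a kick proportional
to the typical spacing $N^{-1/d}$. This is the Euler chain of \cite{GGZ} with step $\eta=hN$ and
constant temperature $\tau=\theta N^{-1-2/d}$. It remains in $\hX$ almost surely. We measure the
quality of the initial configuration by
\[
 D(X_0):=2+N^{1/d}W_\infty(\nu,\mu_{X_0}).
\]

\subsection{Relation to previous work and contributions}

\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.6em]
\item \emph{Lloyd iterations.} Convergence to a critical point is studied in \cite{BR,PCP}. Bounds on
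the energy reached are due to M\'erigot, Santambrogio, and Sarrazin \cite{MSS}. They show, without
bounds on the density, that one Lloyd step from a $cN^{-1/d}$-separated cloud has energy
$O(N^{-1/d})$, and they prove a related estimate for gradient descent. They note the gap between these
bounds and the order of $E_*$. The asymptotics of $E_*$ itself are studied in \cite{Chev,Quat}. Under
Assumption~\ref{ass}, our theorem reaches both the optimal order and, up to $1+\varepsilon$, the optimal
constant. The proof does not require this constant to be known.

The tube packing in Lemma~\ref{lem:flat} is a localized version of an argument from \cite{MSS}. The
dyadic step in Lemma~\ref{lem:split} follows the idea of \cite{Chev}, and Step~1 of
Proposition~\ref{prop:local} is the $L^\infty$--$L^2$ argument familiar from \cite{BJR}.

\item \emph{Langevin methods for global optimization.} The result of \cite{GGZ} is asymptotic at fixed
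$N$. The general bounds for annealing \cite{HKS} and for constant temperature \cite{RRT,NRRV} concern
smooth objectives. They depend on a global spectral gap or logarithmic Sobolev constant, which may be
exponential in the dimension and in the inverse temperature. Here $1/\tau$ has order $N^{1+2/d}$, and no
such global constant enters our estimates.

\item \emph{Local equilibrium and local search.} The principle that free-energy dissipation forces a
spin system to be locally Gibbsian goes back to Holley \cite{Hol} and Holley and Stroock \cite{HS}.
Algorithmic forms of it are the Fisher-information bounds of \cite{BCESZ}, the conditional mixing of
\cite{CWZZ}, and the locally stationary distributions of \cite{LMRRW}. We use this principle, together
with the interpolation method of \cite{VW}. That bounded local moves can certify a $(1+\varepsilon)$
ratio is known for uncapacitated $k$-means \cite{CKM,FRS}.

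None of these results applies directly to $E$. The mass constraints couple all the sites, the energy
may concentrate on a few long cells, and $\nabla E$ is discontinuous at collisions. The new ingredients
which deal with these difficulties are Propositions~\ref{prop:stable}, \ref{prop:local},
and~\ref{prop:crowd}. The last one uses the monotonicity of Gaussian overlaps under expansions, a theme
of the entropic Kneser--Poulsen problem \cite{AALMZ}.
\end{enumerate}

\subsection{Main results}

Throughout, $C$ and $c$ denote positive constants which depend only on
$(d,\Omega,\underline\rho,\overline\rho)$.

\medskip\noindent\textbf{Near-global optimality in logarithmic time.}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} there is a constant $C$ with the following property. Let $0<\theta\le1/2$
and $0<h\le\exp(-\theta^{-C})$. For every $N\ge2$ and every $X_0\in\hX$, the chain \eqref{eq:chain}
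satisfies
\begin{equation}\label{eq:main}
 \E[E(X_n)]\le\Bigl(1+C\theta\log\frac1\theta\Bigr)E_*
 \qquad\text{whenever}\qquad
 nh\ge C\log D(X_0)+\exp(\theta^{-C}).
\end{equation}
\end{theorem}

If $X_0\in\Omega^N$, then $D(X_0)\le CN^{1/d}$. Taking $\theta=c\varepsilon^2$ and the largest admissible
step gives the following statement.

\begin{corollary}\label{cor:scheme}
For every $\varepsilon\in(0,1/2]$ there are $\theta$ and $h$, independent of $N$, such that
\[
 \E[E(X_n)]\le(1+\varepsilon)E_*
 \qquad\text{for all }X_0\in\hX\cap\Omega^N\text{ and all }n\ge\exp(\varepsilon^{-C})\log N.
\]
For any $X_0\in\hX$, the same holds with $\log D(X_0)$ in place of $\log N$.
\end{corollary}

The estimate concerns the current iterate, so it also holds for the running record
$\min_{k\le n}E(X_k)$ of \cite{GGZ}. By Markov's inequality, $E(X_n)\le(1+\sqrt\varepsilon)E_*$ with
probability at least $1-\sqrt\varepsilon$.

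\medskip\noindent\textbf{The role of the logarithm, the noise, and the equal masses.}

\begin{proposition}\label{prop:sharp}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item Let $h\le1/2$, and replace $\theta$ in \eqref{eq:chain} by any bounded nonnegative adapted
sequence $(\theta_n)$. Then
\[
 \E[E(X_n)]\ge\frac12e^{-4nh}\Bigl|\int y\dd\mu_{X_0}-\int y\dd\nu\Bigr|^2.
\]
\item There are $\underline\rho,\overline\rho$ with the following property. For every $N=2k^2$, some
smooth density on $[0,1]\times[0,2]$ with these bounds has a strict local minimizer $X$ which is an
attracting fixed point of the Lloyd map $b$ and satisfies $E(X)\ge3E_*$ and $D(X)\le4$.
\item There are a density on $[0,1]^2$ as in Assumption~\ref{ass} and, for infinitely many $N$, masses
with $\max p_i/\min p_i=900$ and a configuration $X_0\in\hX\cap\Omega^N$ with the following property.
For the energy $E=\frac12W_2^2(\nu,\sum_ip_i\delta_{x_i})$, the chain \eqref{eq:chain} with $\theta\le1$
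and $hN\max p_i\le1$ satisfies $\E[E(X_n)]\ge2E_*$ whenever $nh\le cN^{1/3}$.
\end{enumerate}
\end{proposition}

By (i), if the initial center of mass is wrong by a fixed amount, the expected energy cannot reach
$O(E_*)$ before $nh=\frac1{2d}\log N-O(1)$. Thus a constant temperature already has the optimal order
in $N$ among all temperature rules, including the feedback rules of \cite{GXZ,GGZ}. The trap in (ii) is
stable for the Lloyd iteration. By Corollary~\ref{cor:scheme}, the noisy chain started there becomes
nearly optimal in a number of steps independent of $N$.

\begin{remark}
The dimension is fixed and gradients are exact. We make no attempt to optimize the dependence on
$\varepsilon$, and the step size given by the proof is far too small for practical use. The theorem
concerns the value of the energy. It does not assert that the chain has mixed, or that $X_n$ is close
to a particular minimizer.
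\end{remark}

\subsection{Organization and notation}

Section~\ref{sec:geometry} contains the deterministic estimates. Their error terms involve a crowding
functional, which Section~\ref{sec:crowding} controls along the chain. Section~\ref{sec:free} proves
Theorem~\ref{thm:main}, and Section~\ref{sec:examples} proves Proposition~\ref{prop:sharp}.

Constants may change from line to line. Those written $C_d,c_d$ depend only on $d$. Small parameters
such as $\delta$ and $\theta$ lie in $(0,1/2]$, so multiplicative constants can be absorbed in
$\delta^{-C}$ and $\theta^{-C}$. Balls $B(x,r)$ are closed. For a cube $Q$ of side $R$, the concentric
cubes of sides $kR$ and $R+2t$ are denoted by $kQ$ and $Q^{[t]}$.

\section{Geometry of the semi-discrete energy}\label{sec:geometry}

\subsection{Microscopic units and elementary bounds}

In Sections~\ref{sec:geometry}--\ref{sec:free} we dilate space by $N^{1/d}$. Let
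$\Lambda:=N^{1/d}\Omega$, and let $\sigma$ be the measure on $\Lambda$ with density $\rho(N^{-1/d}y)$.
Its mass is $N$. The rescaled energy is
\begin{equation}\label{eq:H}
 H(X):=N^{1+2/d}E(N^{-1/d}X)=\min\ \frac12\sum_{i=1}^N\int|y-x_i|^2\dd\sigma_i(y),
\end{equation}
where the minimum runs over all splittings $\sigma=\sum_i\sigma_i$ into probability measures. In
particular, $H(X)-\frac12|X|^2$ is concave. We put $H_*:=\min H$.

Let $X\in\hX$. By Kantorovich duality there are affine functions $\ell_i(y)=x_i\cdot y-\psi_i$ such
that, with
\[
 \varphi:=\max_i\ell_i,\qquad G_i:=\varphi-\ell_i\ge0,\qquad V_i:=\{y\in\Lambda:G_i(y)=0\},
\]
the convex cells $V_i$ have unit mass and give the optimal splitting. We keep the notation $b_i$ for
their barycenters, and write $g:=\nabla H=X-b$. The transport map $T$ equals $x_i$ on $V_i$, and
\[
 \Ec(A):=\frac12\int_A|T-\Id|^2\dd\sigma
\]
is the energy carried by a Borel set $A$. From $\ell_i-\ell_j=G_j-G_i$ we get
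\begin{equation}\label{eq:mono}
 (x_i-x_j)\cdot(y-y')\ge-G_i(y)-G_j(y'),\qquad y,y'\in\R^d.
\end{equation}
In particular $(x_i-x_j)\cdot(b_i-b_j)\ge0$. Convexity of $\Omega$ and the density bounds give
\begin{align}
 \sigma(B(y,r))&\ge cr^d &&\text{for }y\in\Lambda,\ r\le\diam\Lambda,\label{eq:ball}\\
 \int_A|y-x|^2\dd\sigma(y)&\ge c\,\sigma(A)^{1+2/d} &&\text{for }x\in\R^d,\ A\text{ Borel}.
 \label{eq:moment}
\end{align}

\begin{lemma}\label{lem:split}
Let $M\ge2$ and $A\ge1$. Let $\alpha=\alpha_1+\dots+\alpha_k$ be a measure of integer mass, where
$\alpha_j$ is carried by $B(z_j,AM)$ and has mass in $[1,AM^d]$. Suppose that the graph which joins $j$
and $j'$ when $|z_j-z_{j'}|\le AM$ is connected and has degrees at most $A'$. Then $\alpha$ is a sum of
probability measures whose variances add up to at most $C(d,A,A')\,kM^d\log M$.
\end{lemma}

\begin{proof}
Choose a rooted spanning tree and process it from the leaves to the root. Each vertex $j$ other than
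the root passes to its parent a multiple of $\alpha_j$ of mass less than one, chosen so that the total
mass left at $j$ is an integer. The mass left at the root is then an integer as well. This writes
$\alpha$ as a sum of $k$ measures of integer mass at most $CM^d$, each carried by a half-open cube of
side $2^q\le CM$.

Fix one of them and visit the dyadic subcubes of sides $1,2,\dots,2^q$, in this order. In each subcube,
extract as many probability measures as possible from the mass still present there. Nothing remains at
the end. The pieces extracted from unit cubes have total variance at most $CM^d$. A cube of side
$\ell\ge2$ yields fewer than $2^d$ pieces, each of variance at most $d\ell^2$, and there are at most
$C(M/\ell)^d$ such cubes. Since $d\ge2$, every level contributes at most $CM^d$.
\end{proof}

As a first consequence,
\begin{equation}\label{eq:Hstar}
 cN\le H_*\le CN.
\end{equation}
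The lower bound follows from \eqref{eq:moment}. For the upper bound, take $M$ to be a large constant.
The case $\diam\Lambda\le M$ is trivial. Otherwise, apply the lemma to the restrictions of $\sigma$ to
the Voronoi cells of a maximal $2M$-separated subset of $\Lambda$, using \eqref{eq:ball}.

\subsection{Long cells and stability of the barycenters}

Let $A_1=A_1(d,\overline\rho)$ be the constant fixed in the proof of Proposition~\ref{prop:crowd}. Its
choice does not use the results of the present section. We call a site $x_i$ \emph{$\lambda$-crowded}
if $B(x_i,\lambda)$ contains more than $A_1\lambda^d$ sites, and we let $n_\lambda(X)$ be the number of
such sites. With $\mathfrak d_i:=\min_{j\ne i}|x_i-x_j|$, define
\begin{equation}\label{eq:Psi}
 \Cc(X):=\sum_{i=1}^N\frac1{\mathfrak d_i}+\sup_{\lambda\ge1}\lambda^{5/2}n_\lambda(X),
 \qquad
 \Psi(X):=N+H(X)+\Cc(X).
\end{equation}
The next lemma says that, in the absence of crowding, $\varphi$ is seldom nearly affine on a long
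segment.

\begin{lemma}\label{lem:flat}
For every $\delta\in(0,1/2]$ there is $L\in[1,\delta^{-C}]$ such that, for all $X\in\hX$, all
$y_i\in V_i$, and all $y_i'\in\Lambda$,
\begin{equation}\label{eq:flat}
 \sum_i|y_i'-y_i|^2\one_{\{|y_i'-y_i|\ge L\}}
 \le\delta\Bigl(\Psi(X)+\sum_i|y_i-x_i|^2\Bigr)+\delta^{-C}\sum_iG_i(y_i').
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\delta\le1/4$. Let $\beta\le1/100$ and $L\ge1/\beta$ be chosen below. To each index on
the left of \eqref{eq:flat} attach the scale $s\in\{L,2L,4L,\dots\}$ with $s\le|y_i'-y_i|<2s$.

\step{Step 1: three exceptional classes.}
If $|y_i-x_i|>s/\delta$, the $i$th term is at most $\delta|y_i-x_i|^2$. If $G_i(y_i')>\beta^2s^2$, it is
at most $4\beta^{-2}G_i(y_i')$. The indices for which $x_i$ is $3\beta s$-crowded contribute at most
\begin{equation}\label{eq:crowded-part}
 \sum_s4s^2(3\beta s)^{-5/2}\Cc(X)\le C\beta^{-5/2}L^{-1/2}\Cc(X).
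\end{equation}
Let $F_s$ be the set of remaining indices of scale $s$. For $i\in F_s$, let $e_i$ be the unit vector
from $y_i$ toward $y_i'$, and put $S_i:=[y_i,y_i+se_i]\subset\Lambda$. By convexity,
$G_i\le\beta^2s^2$ on $S_i$.

\step{Step 2: there is energy near each segment.}
Put $a:=\delta/200$. We claim that
\begin{equation}\label{eq:near}
 \sigma\bigl(B(y_i,s)\cap\{|T-\Id|>as\}\bigr)\ge c(\delta s)^d,\qquad i\in F_s.
\end{equation}
Suppose that for both $k=1$ and $k=2$ the ball $B(y_i+kse_i/3,as)$ contains a point $q_k\in V_{j_k}$ with
$|x_{j_k}-q_k|\le as$. The vector $v_k:=x_{j_k}-x_i$ has length at most $2s/\delta$. By
\eqref{eq:mono}, $v_k\cdot(q_k-y)\ge-\beta^2s^2$ for $y\in S_i$. The choices $y=y_i+(k\pm1)se_i/3$ give
\[
 \frac s3|v_k\cdot e_i|\le\beta^2s^2+\frac{2as^2}{\delta},
 \qquad\text{hence}\qquad |v_k\cdot e_i|\le\frac s{20}.
\]
This contradicts $(v_2-v_1)\cdot e_i\ge s/3-4as$. Thus $|T-\Id|>as$ on the part of $\Lambda$ lying in one
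of the two balls, and \eqref{eq:near} follows from \eqref{eq:ball}.

\step{Step 3: packing.}
Fix a cube of the grid of side $s$, and consider the indices $i\in F_s$ with $y_i$ in this cube. The
tubes $x_i+S_i+B(0,\beta s)$ have volume at least $c\beta^{d-1}s^d$ and lie in a common ball of radius
$Cs/\delta$. If tubes $i$ and $j$ meet, then $|x_i-x_j+y-y'|\le2\beta s$ for some $y\in S_i$ and
$y'\in S_j$. Expanding the square and using \eqref{eq:mono} gives $|x_i-x_j|^2\le8\beta^2s^2$. Since
$x_i$ is not $3\beta s$-crowded, no point lies in more than $A_1(3\beta s)^d$ tubes. The cube therefore
accounts for at most $C\beta\delta^{-d}s^d$ indices.

By \eqref{eq:near}, at most $C(\delta s)^{-d}\sigma(|T-\Id|>as)$ cubes contain a point $y_i$ with
$i\in F_s$. Hence
\[
 \sum_s4s^2|F_s|\le C\beta\delta^{-2d}\sum_ss^2\sigma(|T-\Id|>as)\le C\beta\delta^{-2d-2}H(X).
\]
Together with \eqref{eq:crowded-part}, this proves the lemma for $\beta=c\delta^{2d+3}$ and
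$L=C\beta^{-5}\delta^{-2}$.
\end{proof}

We deduce a uniform integrability property of the energy and a substitute for Lipschitz continuity of
the gradient.

\begin{proposition}\label{prop:stable}
Let $\delta\in(0,1/2]$ and $X,X'\in\hX$. For every Borel set $A$,
\begin{equation}\label{eq:UI}
 \Ec(A)\le|g(X)|^2+\delta\Psi(X)+\delta^{-C}\sigma(A).
\end{equation}
Moreover,
\begin{equation}\label{eq:lip}
 |g(X')-g(X)|^2\le\delta\Psi(X)+\delta^{-C}|X'-X|^2.
\end{equation}
\end{proposition}

\begin{proof}
It suffices to prove both bounds with $C\delta\Psi$ in place of $\delta\Psi$. We average
\eqref{eq:flat} over random points. The point $y_i$ always has law $\sigma|_{V_i}$, so the first term on
the right has mean at most $3\delta\Psi$.

For \eqref{eq:UI}, let $y_i'$ be an independent copy of $y_i$. Then $G_i(y_i')=0$, and
\[
 \tfrac12|y-x_i|^2\le|g_i|^2+|y-b_i|^2\le|g_i|^2+\E|y-y_i'|^2.
\]
Integrating over $y\in V_i\cap A$ and summing gives $\Ec(A)\le|g|^2+L^2\sigma(A)+3\delta\Psi$.

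For \eqref{eq:lip}, denote the cells and barycenters of $X'$ by $V_i'$ and $b_i'$. Let $y_i'$ have law
$\sigma|_{V_i'}$, coupled so that $y_i'\ne y_i$ has probability $\sigma(V_i'\setminus V_i)$. Optimality of
the cells $V_i'$ gives $X'\cdot(b'-b)\ge0$. Therefore
\[
 \Dc:=\sum_i\int_{V_i'}G_i\dd\sigma=X\cdot(b-b')\le|X-X'|\,|b-b'|.
\]
By Jensen's inequality and \eqref{eq:flat},
\begin{equation}\label{eq:bb}
 |b-b'|^2\le L^2\sum_i\sigma(V_i'\setminus V_i)+3\delta\Psi+\delta^{-C}\Dc.
\end{equation}
Put $\epsilon:=\delta/L^2$, and consider the points $y\in V_i'\cap V_j$ with $i\ne j$. Those with
$G_i(y)>\epsilon^{d+1}$ have total mass at most $\epsilon^{-d-1}\Dc$. Those with $|y-x_j|>1/\epsilon$ have
mass at most $2\epsilon^2H$. Those with $\mathfrak d_j<\epsilon$ have mass at most $\epsilon\Cc$.

Any other such point is within $\epsilon^d$ of the hyperplane $\{\ell_i=\ell_j\}$. It therefore lies in
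the convex set $V_j\cap B(x_j,1/\epsilon)$, within $\epsilon^d$ of its boundary. This set has perimeter
at most $C\epsilon^{1-d}$, so these points have total mass at most $C\epsilon N$. Substitution in
\eqref{eq:bb} gives
\[
 |b-b'|^2\le C\delta\Psi+\delta^{-C}|X-X'|\,|b-b'|.
\]
Young's inequality and $g=X-b$ finish the proof.
\end{proof}

\subsection{A local-to-global inequality}

Let $Q$ be an open cube of side $R$, and let $I:=\{i:x_i\in Q\}$. For $Z\in(\R^d)^I$, let $H_{Q,X}(Z)$ be
the energy of the configuration obtained from $X$ by moving the sites indexed by $I$ to $Z$. We call $Q$
\emph{tame} for $X$ if the oscillation of $H_{Q,X}$ on $(2Q)^I$ is at most $R^{d+3}$. The local gain is
\[
 \Gamma_Q(X):=
 \begin{cases}
 H(X)-\inf_{Q^I}H_{Q,X},&\text{if $Q$ is tame for $X$},\\
 0,&\text{otherwise}.
 \end{cases}
\]
Tameness depends only on $I$ and on the sites outside $Q$.

\begin{proposition}\label{prop:local}
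For every $\delta\in(0,1/2]$ there is a finite family $\mathscr Q$ of disjoint open cubes, with common
side $R\in[2,\delta^{-C}]$, such that
\begin{equation}\label{eq:local}
 H(X)-H_*\le\sum_{Q\in\mathscr Q}\Gamma_Q(X)+2|g(X)|^2+\delta\Psi(X),\qquad X\in\hX.
\end{equation}
\end{proposition}

\begin{proof}
Let $m\le\delta^{-C}$ be a large integer, to be chosen in Step~3. In Steps 1--3 we assume
$N^{1/d}\ge m^{d+2}$ and put $M:=m^d$, $R:=m^{d+1}$. Let $\mathscr Q$ consist of the cubes of the grid of
side $R$ with $4Q\subset\Lambda$. Fix $X^*\in\hX$ with $H(X^*)\le H_*+N/m$, and mark its cells and its
energy measure with a star. We shall copy $X^*$ into each cube and repair a thin shell.

\step{Step 1: most cubes are regular.}
Call $Q\in\mathscr Q$ \emph{regular} for $X$ if $|y-x_i|\le M$ whenever $y\in V_i\cap3Q$. Suppose that this
fails for some $i$ and $y$, and let $e$ be the unit vector from $y$ toward $x_i$. For
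$q\in B(y+Me/2,M/4)\subset4Q$, inequality \eqref{eq:mono} gives
\[
 (T(q)-q)\cdot(q-y)\ge(x_i-q)\cdot(q-y)\ge Me\cdot(q-y)-|q-y|^2\ge\tfrac3{16}M^2.
\]
Thus $|T(q)-q|\ge M/4$, and $\Ec(4Q)\ge cM^{d+2}$.

Let $\mathscr G$ be the set of cubes which are regular for both $X$ and $X^*$. By \eqref{eq:Hstar}, at most
$C\Psi M^{-d-2}$ cubes of $\mathscr Q$ are not in $\mathscr G$. Hence
$\Nc:=\Lambda\setminus\bigcup_{Q\in\mathscr G}Q^{[-M]}$ satisfies
\begin{equation}\label{eq:small-set}
 \sigma(\Nc)\le C\Bigl(RN^{1-1/d}+\frac MRN+\frac{R^d}{M^{d+2}}\Psi\Bigr)\le\frac{C\Psi}m.
\end{equation}

\step{Step 2: regular cubes are tame.}
Let $Q$ be regular for $X$, let $z\in2Q$, and let $y$ maximize $z\cdot y-\varphi(y)$ over $\Lambda$. For
$q\in V_j$, maximality and $\varphi(y)\ge\varphi(q)+x_j\cdot(y-q)$ imply $(z-x_j)\cdot(y-q)\ge0$. If
$|y-z|>2M$, this fails at the point $q\in[z,y]$ with $|q-z|=2M$, because $q\in3Q$ and so
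$|x_j-q|\le M$. Thus $|y-z|\le2M$.

Taking $z=x_i$ shows that $V_i\subset B(x_i,2M)$ for $i\in I$, and therefore $|I|\le CR^d$. It also
follows that
\[
 u(z):=\tfrac12|z|^2-\max_{y\in\Lambda}\bigl(z\cdot y-\varphi(y)\bigr)
\]
is $2M$-Lipschitz on $2Q$, since its gradient is $z-y$ almost everywhere. Now
$\frac12|z-y|^2\ge u(z)+\frac12|y|^2-\varphi(y)$ for all $z\in\R^d$ and $y\in\Lambda$, with equality when
$z=x_i$ and $y\in V_i$. Integrating against any splitting, we obtain
\[
 H_{Q,X}(Z)-H(X)\ge\sum_{i\in I}\bigl(u(z_i)-u(x_i)\bigr)\ge-CR^{d+2},\qquad Z\in(2Q)^I.
\]
Keeping the cells of $X$ gives the upper bound $CR^{d+2}$. Hence $Q$ is tame if $m$ is large.

\step{Step 3: patching.}
Let $Q\in\mathscr G$. Put $U:=\bigcup_{i\in I}V_i$ and $U^*:=\bigcup_{j\in J}V_j^*$, where
$J:=\{j:x_j^*\in Q^{[-4M]}\}$. Regularity and Step~2 give
\[
 Q^{[-5M]}\subset U^*\subset Q^{[-2M]}\subset Q^{[-M]}\subset U\subset Q^{[2M]}.
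\]
The set $U\setminus U^*$ has integer mass $|I|-|J|$ and contains the shell
$Q^{[-M]}\setminus Q^{[-2M]}$. Up to a null set, this shell is a union of at most $Cm^{d-1}$ cubes of side
$M$. It is connected because $d\ge2$. Assign each point of $U\setminus U^*$ to the nearest center of such
a cube. Lemma~\ref{lem:split} then splits $\sigma|_{U\setminus U^*}$ into $|I|-|J|$ probability measures
of total variance at most $CR^dm^{-1}\log m$.

Move $|J|$ of the sites indexed by $I$ to the points $x_j^*$, and give them the cells $V_j^*$. Give each
remaining site indexed by $I$ one of the new pieces. Place it at $\operatorname{pr}(z)$, where $z$ is the
barycenter of the piece and $\operatorname{pr}$ is the projection onto $\overline Q$. Leave all other sites
and cells unchanged. We have
\[
 \tfrac12|y-\operatorname{pr}(z)|^2\le\dist(y,Q)^2+|y-z|^2,
\]
and $\dist(y,Q)\le|T(y)-y|$ almost everywhere on $U$. By \eqref{eq:H},
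\begin{align*}
 \Gamma_Q(X)&\ge\Ec(U)-\Ec^*(Q)-2\Ec(U\setminus Q)-CR^d\frac{\log m}m\\
 &\ge\Ec(Q^{[-M]})-\Ec^*(Q)-\Ec(U\setminus Q)-CR^d\frac{\log m}m.
\end{align*}
Up to null sets, the sets $U$ attached to different cubes are disjoint. Consequently the sets
$U\setminus Q$ are disjoint subsets of $\Nc$. Summation over $\mathscr G$ gives
\[
 \sum_Q\Gamma_Q(X)\ge H(X)-H_*-2\Ec(\Nc)-CN\frac{\log m}m.
\]
By \eqref{eq:UI} and \eqref{eq:small-set}, $\Ec(\Nc)\le|g|^2+\delta\Psi/4+\delta^{-C}\Psi/m$. A
sufficiently large $m\le\delta^{-C}$ now gives \eqref{eq:local}.

\step{Step 4: small $N$.}
If $N^{1/d}<m^{d+2}$, then $N\le r^d$ and $\Lambda\subset B(y_0,r)$ with $r=Cm^{d+2}$. Let $\mathscr Q$
consist of the single cube $Q$ with center $y_0$ and side $R:=8r^{d+1}$. The variance decomposition
gives $2H\le|g|^2+r^{d+2}$. If some site lies outside $Q$, then $|g|\ge r^{d+1}$, so $H\le|g|^2$.
Otherwise $Q$ is tame, since $0\le H\le C_dNR^2\le R^{d+3}$ on $(2Q)^N$. In this case $\Gamma_Q=H-H_*$,
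because projecting the sites onto $\Lambda$ does not increase the energy.
\end{proof}

\section{Crowding along the Euler chain}\label{sec:crowding}

Let $W$ be a standard Brownian motion in $\R^{dN}$. In microscopic units, the chain is interpolated by
$Y_0=N^{1/d}X_0$ and
\begin{equation}\label{eq:interp}
 Y_{nh+s}=(1-s)Y_{nh}+s\,b(Y_{nh})+\sqrt{2\theta}\,(W_{nh+s}-W_{nh}),\qquad0\le s\le h.
\end{equation}
Thus $Y_{nh}$ has the law of $N^{1/d}X_n$. We write $D:=D(X_0)$. This section proves the following
bound, which is uniform as $h\downarrow0$.

\begin{proposition}\label{prop:crowd}
There is $h_1=h_1(d)\in(0,1/2]$ such that, for $\theta\le1/2$ and $h\le h_1$,
\[
 \E[\Psi(Y_t)]\le\theta^{-C}N\bigl(1+D^Ce^{-t/4}\bigr),\qquad t\ge1.
\]
\end{proposition}

Let $\gamma_\lambda$ be the centered Gaussian density on $\R^d$ with covariance $\lambda^2I_d$. For a
threshold $A_0\ge1$, define
\[
 f^X_\lambda:=\sum_i\gamma_\lambda(\cdot-x_i),\qquad
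 \phi(u):=(u-A_0)_+^4,\qquad
 \Phi_\lambda(X):=\int_{\R^d}\phi(f_\lambda^X).
\]
The drift disperses an overfull cluster unless the cluster is nearly contained in a hyperplane. A flat
cluster is much more crowded at a smaller scale, and at the smallest scale the noise prevents flatness.
The next two lemmas make this precise.

\subsection{Dispersion by the drift and smoothing by the noise}

For $X\in\hX$ write $Z_s:=(1-s)X+s\,b(X)$, with components $z_i$.

\begin{lemma}\label{lem:drift}
Let $0<\kappa\le1/16$. If $A_0$ is large enough in terms of $(d,\overline\rho,\kappa)$, and $h_1\le1/2$ is
small enough in terms of $(d,\kappa)$, then for all $\lambda>0$ and $0\le s\le h_1$,
\[
 (1-s)\frac{\mathrm d}{\mathrm ds}\Phi_\lambda(Z_s)
 \le-3\Phi_\lambda(Z_s)+C_d\kappa^3\Phi_{\kappa\lambda}(Z_s).
\]
\end{lemma}

\begin{proof}
\textit{Step 1: the evolution equation.}
Put $f:=f_\lambda^{Z_s}$, $w_i(x):=\gamma_\lambda(x-z_i)/f(x)$, and $v:=\sum_iw_ib_i$. We have
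$(1-s)\dot z_i=b_i-z_i$ and $\sum_i\gamma_\lambda(x-z_i)z_i=xf+\lambda^2\nabla f$. Hence
\[
 (1-s)\partial_sf=-\dv\bigl(f(v-x)\bigr)+\lambda^2\Delta f.
\]
The function $\phi$ is convex and $\phi(f)$ has compact support, so
\[
 (1-s)\frac{\mathrm d}{\mathrm ds}\int\phi(f)\le\int\bigl(f\phi'(f)-\phi(f)\bigr)(d-\dv v).
\]
From $\nabla w_i=\lambda^{-2}w_i(z_i-\sum_jw_jz_j)$ we obtain
\begin{equation}\label{eq:div}
 \lambda^2\dv v=(1-s)q+s\sum_iw_i|b_i-v|^2,\qquad
 q:=\frac12\sum_{i,j}w_iw_j(x_i-x_j)\cdot(b_i-b_j)\ge0.
\end{equation}
Also $3\phi(f)\le f\phi'(f)-\phi(f)\le4f^4\one_{\{f>A_0\}}$. Therefore
\begin{equation}\label{eq:badset}
 (1-s)\frac{\mathrm d}{\mathrm ds}\Phi_\lambda(Z_s)\le-3\Phi_\lambda(Z_s)+(4d+3)\int_{\mathcal B}f^4,
 \qquad\mathcal B:=\{f>A_0,\ \dv v<d+1\}.
\end{equation}

\step{Step 2: flatness on $\mathcal B$.}
Fix $x\in\mathcal B$, and let $\zeta,\zeta'$ be independent with law $\sum_iw_i(x)\sigma|_{V_i}$. This law
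has density at most $\overline\rho\lambda^{-d}/A_0$, so
$\E|\zeta-\zeta'|\ge c_d(A_0/\overline\rho)^{1/d}\lambda$. Since
$\E\varphi(\zeta)=\sum_iw_i\ell_i(b_i)$ and $\E\zeta=v$,
\[
 \sum_iw_i\,\E G_i(\zeta)=\sum_iw_i\,x_i\cdot(b_i-v)=q.
\]
The hyperplane $\Pi=\{z:z\cdot(\zeta-\zeta')=\varphi(\zeta)-\varphi(\zeta')\}$ satisfies
\[
 |\zeta-\zeta'|\dist(x_i,\Pi)=|G_i(\zeta)-G_i(\zeta')|\le G_i(\zeta)+G_i(\zeta').
\]
Thus some realization of $\Pi$ has $\sum_iw_i\dist(x_i,\Pi)\le2q/\E|\zeta-\zeta'|$. For
$\Pi':=(1-s)\Pi+sv$, identity \eqref{eq:div} then gives
\[
 \sum_iw_i\dist(z_i,\Pi')\le C_d\bigl((\overline\rho/A_0)^{1/d}+\sqrt s\bigr)\lambda
 \le\frac{\kappa\lambda}2,
\]
by the choice of $A_0$ and $h_1$. The points $z_i$ within $\kappa\lambda$ of $\Pi'$ therefore carry at
least half of the weight.

\step{Step 3: passage to the smaller scale.}
Put $\lambda':=\lambda\sqrt{1-\kappa^2}$ and $\tilde f:=f^{Z_s}_{\kappa\lambda}$. Let $S$ be the
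$2\kappa\lambda$-neighborhood of the hyperplane $(1-\kappa^2)\Pi'+\kappa^2x$. The function
\[
 z\longmapsto\gamma_{\lambda'}(x-z)\gamma_{\kappa\lambda}(z-z_i)/\gamma_\lambda(x-z_i)
\]
is a Gaussian density with mean $(1-\kappa^2)z_i+\kappa^2x$ and covariance $(\kappa\lambda')^2I_d$. It
gives mass at least $1/2$ to $S$ when $\dist(z_i,\Pi')\le\kappa\lambda$. This yields the first of the
bounds
\[
 \int_S\gamma_{\lambda'}(x-z)\tilde f(z)\dd z\ge\frac{f(x)}4,
 \qquad
 \int_S\gamma_{\lambda'}(x-z)\dd z\le2\kappa,
\]
and the second holds because $S$ has width $4\kappa\lambda$. Since $2\kappa A_0\le f(x)/8$, the first
integral is still at least $f(x)/8$ when $\tilde f$ is replaced by $(\tilde f-A_0)_+$. By H\"older's
inequality,
\[
 (f(x)/8)^4\le(2\kappa)^3\bigl(\gamma_{\lambda'}*\phi(\tilde f)\bigr)(x).
\]
Integrate over $\mathcal B$ and use \eqref{eq:badset}.
\end{proof}

For $p\in\{2,4\}$, let $\Uc_{p,\lambda}(X)$ be the part of $\int(f_\lambda^X)^p$ which comes from
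$p$-tuples of distinct indices:
\begin{align*}
 \Uc_{p,\lambda}(X)&:=\sum_{\text{distinct}}\int\prod_{a=1}^p\gamma_\lambda(y-x_{i_a})\dd y\\
 &=c_{p,d}\,\lambda^{-d(p-1)}\sum_{\text{distinct}}
 \exp\Bigl(-\frac1{2p\lambda^2}\sum_{a<a'}|x_{i_a}-x_{i_{a'}}|^2\Bigr).
\end{align*}

\begin{lemma}\label{lem:smooth}
For $s\le1/2$ and $\lambda>0$,
\begin{equation}\label{eq:expand}
 \Uc_{p,\lambda}(Z_s)\le(1-s)^{-d(p-1)}\Uc_{p,\lambda/(1-s)}(X).
\end{equation}
If $h\le1/2$, $r\ge0$ is a multiple of $h$, and $r\le t\le r+2$, then
\begin{equation}\label{eq:smooth}
 \E[\Uc_{p,\lambda}(Y_t)]\le C_d\,\E\int\bigl(f^{Y_r}_{\lambda'}\bigr)^p
 \qquad\text{for every }0<\lambda'\le\sqrt{\lambda^2+2\theta(t-r)}.
\end{equation}
\end{lemma}

\begin{proof}
The inequality $(x_i-x_j)\cdot(b_i-b_j)\ge0$ gives $|z_i-z_j|\ge(1-s)|x_i-x_j|$, and hence
\eqref{eq:expand}. Distinct sites receive independent noises, so
\[
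 \E[\Uc_{p,\lambda}(Z_s+\sqrt{2\theta}W_s)]=\Uc_{p,\sqrt{\lambda^2+2\theta s}}(Z_s).
\]
Apply these two relations backward from time $t$ to time $r$, using $(1-s)^{-1}\le e^{2s}$. We get
$\E[\Uc_{p,\lambda}(Y_t)]\le C_d\E[\Uc_{p,\lambda''}(Y_r)]$ for some
$\lambda''\ge\sqrt{\lambda^2+2\theta(t-r)}$. Finally, $\Uc_{p,\lambda''}\le\int f_{\lambda''}^p$, and the
last integral is nonincreasing in $\lambda''$.
\end{proof}

\subsection{The multiscale Lyapunov function}

\begin{proof}[Proof of Proposition~\ref{prop:crowd}]
Let $\kappa=\kappa(d)$ be small, as specified below, and take $A_0,h_1$ from Lemma~\ref{lem:drift}. Put
\[
 \lambda_k:=\kappa^{-k}\sqrt\theta\quad(k\ge-1),\qquad
 \Phi:=\sum_{k\ge0}\kappa^{-5k/2}\Phi_{\lambda_k}.
\]
The sum is finite because $f_\lambda\le N\lambda^{-d}$.

\step{Step 1: one iteration.}
In the expansion of $f_\lambda^4$, the terms with a repeated index add up to at most
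$6\lambda^{-d}f_\lambda^3\le\frac12f_\lambda^4+C\lambda^{-3d}f_\lambda$. Hence
$\Phi_{\lambda_{-1}}\le2\Uc_{4,\lambda_{-1}}+\theta^{-C}N$. Sum Lemma~\ref{lem:drift} over the scales.
For $k\ge1$, the last terms contribute at most $C_d\kappa^{1/2}\Phi$, which is at most $\Phi$ for small
$\kappa$. With \eqref{eq:expand}, we obtain
\begin{equation}\label{eq:Phi-drift}
 \frac{\mathrm d}{\mathrm ds}\Phi(Z_s)
 \le-2\Phi(Z_s)+C_d\kappa^3\Uc_{4,\lambda_{-1}/(1-s)}(X)+\theta^{-C}N.
\end{equation}

For the noise, use $|\nabla\gamma_\lambda|^2\le C_d\lambda^{-d-2}\gamma_\lambda$ and
$\int\phi'(f)\Delta f\le0$. They give
\[
 \Delta_X\Phi_\lambda=\int\Bigl(\phi'(f_\lambda)\Delta f_\lambda
 +\phi''(f_\lambda)\sum_i|\nabla\gamma_\lambda(\cdot-x_i)|^2\Bigr)\le\alpha\int f_\lambda^3,
 \qquad\alpha:=C_d\lambda^{-d-2}.
\]
For $u\ge0$ we have $\alpha u^3\le\phi(u)+\alpha\max(2A_0,16\alpha)^2u$. Thus
$\Delta_X\Phi_\lambda\le\Phi_\lambda+\theta^{-C}\lambda^{-d-2}N$ when $\lambda\ge\sqrt\theta$. Since
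$d+2>5/2$, summation gives $\theta\Delta_X\Phi\le\Phi+\theta^{-C}N$. Combining this with
\eqref{eq:Phi-drift} yields, for $0\le s\le h$,
\begin{equation}\label{eq:Phi-step}
 \E[\Phi(Y_{nh+s})]\le e^{-s}\E[\Phi(Y_{nh})]
 +s\Bigl(C_d\kappa^3\sup_{\lambda\ge\lambda_{-1}}\E[\Uc_{4,\lambda}(Y_{nh})]+\theta^{-C}N\Bigr).
\end{equation}

\step{Step 2: closing the estimate.}
Initially, each ball of radius $\lambda$ contains at most $C_d\overline\rho(\lambda+D)^d$ sites. Thus
$f_\lambda^{Y_0}\le C_d\overline\rho(1+D/\lambda)^d$. After increasing $A_0$, we have
$\Phi_\lambda(Y_0)=0$ for $\lambda\ge D$. Consequently
\begin{equation}\label{eq:initial}
 \Phi(Y_0)+\int\bigl(f^{Y_0}_{\lambda_{-1}}\bigr)^4+H(Y_0)\le(D/\theta)^CN.
\end{equation}
For $nh<1$, this and \eqref{eq:smooth} bound the supremum in \eqref{eq:Phi-step}. For $t\ge1$, let $r(t)$
be the largest multiple of $h$ not exceeding $t-1$. Use \eqref{eq:smooth} with $\lambda'=\lambda_0$,
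together with $u^p\le16\phi(u)+(2A_0)^3u$. This gives
\begin{equation}\label{eq:delay}
 \sup_{\lambda>0}\E[\Uc_{p,\lambda}(Y_t)]\le C_d\E[\Phi(Y_{r(t)})]+CN,\qquad p\in\{2,4\}.
\end{equation}

The constants $C_d$ above do not depend on $\kappa$ or $A_0$. We may therefore fix $\kappa$ so small that
$a(t):=\E[\Phi(Y_t)]/N$ satisfies
\[
 a(nh+s)\le e^{-s}a(nh)
 +s\Bigl(\tfrac1{24}a(r(nh))\one_{\{nh\ge1\}}+a_1+a_2\one_{\{nh<1\}}\Bigr),
\]
where $a_1=\theta^{-C}$ and $a_2=(D/\theta)^C\ge a(0)$. We claim that
\begin{equation}\label{eq:Phi-bound}
 a(t)\le\bar a(t):=16\bigl(a_1+a_2e^{-t/2}\bigr),\qquad t\ge0.
\end{equation}
If this holds up to time $nh$, the last bracket is at most
$(\frac e{24}+\frac18)\bar a(nh)\le\frac14\bar a(nh)$. Since $e^{-s}+s/4\le e^{-s/2}$ for $s\le1/2$, the
claim follows by induction.

\step{Step 3: the crowding functional.}
Given $\lambda\ge1$, choose $k\ge0$ with $\lambda\le\lambda_k<\lambda/\kappa$. If $x_i$ is
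$\lambda$-crowded, then $f_{\lambda_k}\ge c_d\kappa^dA_1$ on $B(x_i,\lambda_k)$. We now fix $A_1$ so that
this lower bound equals $2A_0$. The Gaussian attached to $x_i$ has a fixed amount of mass in that ball.
Hence
\[
 c_dn_\lambda\le\int_{\{f_{\lambda_k}\ge2A_0\}}f_{\lambda_k}\le2\Phi_{\lambda_k},
 \qquad\text{and so}\qquad
 \sup_{\lambda\ge1}\lambda^{5/2}n_\lambda\le C\Phi.
\]
Moreover, $\#\{i:\mathfrak d_i\le\lambda\}\le C\lambda^d\Uc_{2,\lambda}$, which gives
$\sum_i\mathfrak d_i^{-1}\le N+C\int_0^1\lambda^{d-2}\Uc_{2,\lambda}\dd\lambda$. By \eqref{eq:delay} and
\eqref{eq:Phi-bound},
\begin{equation}\label{eq:C-bound}
 \E[\Cc(Y_t)]\le\theta^{-C}N\bigl(1+D^Ce^{-t/2}\bigr),\qquad t\ge1.
\end{equation}

\step{Step 4: the energy.}
Semiconcavity gives
\[
 \E[H(Y_{nh+s})]\le\E[H(Y_{nh})]-\frac s2\E|g(Y_{nh})|^2+d\theta sN.
\]
In particular $\E[H(Y_t)]\le H(Y_0)+dN$ for $t\le2$. Taking $A=\Lambda$ and $\delta=1/2$ in \eqref{eq:UI}
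shows that $|g|^2\ge\frac12H-\frac12\Cc-CN$. Therefore
\[
 \E[H(Y_{nh+s})]\le e^{-s/4}\E[H(Y_{nh})]+s\bigl(\E[\Cc(Y_{nh})]+CN\bigr).
\]
Iterate from the first grid time after $1$, using \eqref{eq:initial} and \eqref{eq:C-bound}.
\end{proof}

\section{Free-energy dissipation and global approximation}\label{sec:free}

We call a probability density $\mu$ on $(\R^d)^N$ \emph{admissible} if it is invariant under
permutations of the sites and is the convolution of a nondegenerate isotropic Gaussian with a law
having finite moments of all orders. Such a density is a positive Schwartz function, and $\log\mu$ and
$\nabla\log\mu$ grow at most polynomially. This justifies the integrations by parts below. The free
energy and its dissipation are
\[
 \Fc(\mu):=\int H\mu+\theta\int\mu\log(N!\,\mu),\qquad
 \Ic(\mu):=\int|g+\theta\nabla\log\mu|^2\mu.
\]
The factor $N!$ removes the entropy of the labels.

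We use the following standard facts \cite[Chapters~4 and~5]{BGL}. In every dimension, the uniform law
$\pi$ on a cube of side $\ell$ satisfies
\[
 \Var_\pi(\psi)\le\ell^2\int|\nabla\psi|^2\dd\pi,\qquad
 \Ent_\pi(\psi^2)\le\ell^2\int|\nabla\psi|^2\dd\pi.
\]
If $\pi$ is replaced by the probability measure proportional to $e^{-V}\pi$, the first inequality holds
with constant $\ell^2e^{\operatorname{osc}V}$.

\subsection{A functional inequality uniform in the number of sites}

\begin{lemma}\label{lem:entropy}
Every admissible $\mu$ satisfies
\begin{equation}\label{eq:fisher}
 \int|g|^2\mu+\theta^2\int|\nabla\log\mu|^2\mu\le\Ic(\mu)+2d\theta N
\end{equation}
and
\begin{align}
 \Fc(\mu)&\ge(1-\theta)\int H\mu-C\theta N,\label{eq:F-lower}\\
 \Fc(\mu)&\le(1+C\theta)\int H\mu+CN\theta\log\frac1\theta+CN\log\Bigl(1+\frac{\Ic(\mu)}N\Bigr).
 \label{eq:F-upper}
\end{align}
\end{lemma}

\begin{proof}
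Semiconcavity gives $\Delta H\le dN$ in the sense of distributions, so $\int g\cdot\nabla\mu\ge-dN$.
Expanding the square in $\Ic$ proves \eqref{eq:fisher}.

Since $H(X)\ge\frac12\sum_i\dist(x_i,\Lambda)^2$, we have $\int e^{-H}\le(CN)^N\le C^NN!$. The Gibbs
inequality $\int\mu\log\mu+\int H\mu\ge-\log\int e^{-H}$ now gives \eqref{eq:F-lower}.

For \eqref{eq:F-upper}, partition $\R^d$ into cubes $P$ of side $\ell\le1$, and let $m_P$ be the number of
sites in $P$. Applying \eqref{eq:moment} to the union of their cells gives
\[
 \sum_P\log m_P!\le C\sum_Pm_P^{1+2/d}\le C(N+H).
\]
A product of $N$ such cubes has $N!/\prod_Pm_P!$ distinct images under permutations. Its $\mu$-mass is
thus at most $\prod_Pm_P!/N!$. Applying the logarithmic Sobolev inequality on each product cube, we get
\[
 \int\mu\log(N!\,\mu)\le dN\log\frac1\ell+C\Bigl(N+\int H\mu\Bigr)+\ell^2\int|\nabla\log\mu|^2\mu.
\]
Choose $\ell^2=\theta N/(N+\Ic)$, multiply by $\theta$, and use \eqref{eq:fisher} together with
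$\Ic/(N+\Ic)\le\log(1+\Ic/N)$.
\end{proof}

The next lemma shows that small dissipation leaves little to be gained inside the cubes. The
exponential factor depends on the side of one cube and not on $N$.

\begin{lemma}\label{lem:equilibrium}
Let $\mathscr Q$ be a finite family of disjoint open cubes of side $R\ge2$. For admissible $\mu$,
\[
 \sum_{Q\in\mathscr Q}\int\Gamma_Q\,\mu\le CN\theta\log\frac R\theta+\exp(R^C/\theta)\,\Ic(\mu).
\]
\end{lemma}

\begin{proof}
Fix $Q$, a nonempty index set $I$, and positions outside $Q$ for the other sites, such that $Q$ is tame.
Put $\Gamma:=H_{Q,X}-\inf_{Q^I}H_{Q,X}$ and $S:=R^{d+3}$. Let $\pi$ be the probability density on $Q^I$
proportional to $e^{-\Gamma/\theta}$.

Choose $Z^0\in\overline Q^I$ with $\Gamma(Z^0)=0$. By semiconcavity there is a vector $p$ such that
\[
 \Gamma(Z)\le p\cdot(Z-Z^0)+\tfrac12|Z-Z^0|^2\qquad\text{for all }Z.
\]
Tameness gives $\Gamma\ge-S$ on the unit ball around $Z^0$, so $|p|\le S+1/2$. Hence
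$\Gamma\le\theta d|I|$ when $|Z-Z^0|_\infty\le r:=\theta/(S+1)$. These points fill at least the fraction
$(r/R)^{d|I|}$ of $Q^I$. The entropy of $\pi$ relative to the uniform law is nonnegative, and therefore
\[
 \int\Gamma\pi\le-\theta\log\Bigl(R^{-d|I|}\int_{Q^I}e^{-\Gamma/\theta}\Bigr)
 \le C|I|\,\theta\log\frac R\theta.
\]

Regard $\mu$ as a function on $Q^I$ and put $\psi:=\sqrt{\mu/\pi}$. Since $0\le\Gamma\le S$ on $Q^I$,
\begin{align*}
 \int_{Q^I}\Gamma\mu&\le2\Bigl(\int\psi\pi\Bigr)^2\int\Gamma\pi+2S\Var_\pi(\psi)\\
 &\le C|I|\,\theta\log\frac R\theta\int_{Q^I}\mu
 +\frac{SR^2e^{S/\theta}}{2\theta^2}\int_{Q^I}\sum_{i\in I}|g_i+\theta\nabla_{x_i}\log\mu|^2\mu.
\end{align*}
The final bound holds trivially for $\Gamma_Q$ when $Q$ is not tame. Integrate over the other sites, and
sum over $I$ and $Q$. Each site belongs to at most one cube, which proves the lemma.
\end{proof}

\begin{proposition}\label{prop:PL}
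For $0<\delta\le\theta\le1/2$ and every admissible $\mu$,
\begin{equation}\label{eq:PL}
 \Fc(\mu)\le H_*+CN\theta\log\frac1\delta+C\delta\int\Psi\mu+\exp(\delta^{-C})\,\Ic(\mu).
\end{equation}
\end{proposition}

\begin{proof}
Integrate \eqref{eq:local} against $\mu$. Lemma~\ref{lem:equilibrium} and \eqref{eq:fisher} show that
$\int H\mu$ is bounded by the right-hand side of \eqref{eq:PL}. Insert this bound in \eqref{eq:F-upper} and
use $H_*\le CN$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Relabel the initial sites by a uniformly random permutation. This does not change the law of $H(Y_t)$ or
of $\Psi(Y_t)$. Since $b$ is bounded, the density $\mu_t$ of $Y_t$ is then admissible for every $t>0$. By
Proposition~\ref{prop:crowd}, there is a grid time $t_0\in[1,C\log D]$ such that
\begin{equation}\label{eq:Psi-final}
 \E[\Psi(Y_t)]\le\theta^{-C}N,\qquad t\ge t_0.
\end{equation}
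Put $F(t):=\Fc(\mu_t)/N$ and $\iota(t):=\Ic(\mu_t)/N$.

\step{Step 1: approximate dissipation.}
Let $nh\ge t_0$ and $nh<t\le(n+1)h$. Differentiating the Gaussian mixture defined by \eqref{eq:interp}
gives
\[
 \partial_t\mu_t=\dv(\mu_t\bar g_t)+\theta\Delta\mu_t,\qquad
 \bar g_t(X):=\E[g(Y_{nh})\mid Y_t=X].
\]
Therefore
\[
 NF'(t)=-\int(g+\theta\nabla\log\mu_t)\cdot(\bar g_t+\theta\nabla\log\mu_t)\,\mu_t
 \le-\frac12\Ic(\mu_t)+\frac12\E|g(Y_t)-g(Y_{nh})|^2.
\]
Since $|g|^2\le2H$, we have $\E|Y_t-Y_{nh}|^2\le Ch\,\E[\Psi(Y_{nh})]$. Apply \eqref{eq:lip} with
$\delta$ equal to a small power of $h$, and use \eqref{eq:Psi-final}. This gives
\begin{equation}\label{eq:dissipation}
 F'(t)\le-\tfrac12\iota(t)+\epsilon_h,\qquad\epsilon_h:=h^c\theta^{-C}.
\end{equation}

We check that $F$ has no upward jump at $nh$. The map $b$ is the gradient of a convex function. Hence
$X\mapsto(1-s)X+s\,b(X)$ is injective on $\hX$, with a $(1-s)^{-1}$-Lipschitz inverse. Transporting a
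density by this map increases $\int\mu\log\mu$ by at most $-dN\log(1-s)$, and convolution does not
increase it. Since $\E[H(Y_t)]$ is continuous in $t$, we get $\limsup_{t\downarrow nh}F(t)\le F(nh)$.
Thus \eqref{eq:dissipation} can be integrated across grid times.

\step{Step 2: the free energy per site becomes bounded.}
By \eqref{eq:F-upper} and \eqref{eq:Psi-final}, $F\le\theta^{-C}+C\sqrt\iota$ for $t\ge t_0$. The
hypothesis on $h$ ensures $\epsilon_h\le1$. So \eqref{eq:dissipation} gives $F'\le-cF^2$ whenever $F$
exceeds a threshold of the form $\theta^{-C}$. Whatever the value of $F(t_0)$, it follows that
\[
 F(t_0+1)\le\theta^{-C}.
\]

\step{Step 3: relaxation to the global minimum.}
In \eqref{eq:PL}, take $\delta$ to be a power of $\theta$ so large that $\delta\,\E[\Psi(Y_t)]\le\theta N$
for $t\ge t_0$. Then
\[
 F\le F_*+K\iota,\qquad
 F_*:=\frac{H_*}N+C\theta\log\frac1\theta,\qquad K:=\exp(\theta^{-C}).
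\]
Hence $F'\le-(F-F_*)/(2K)+\epsilon_h$. For $t\ge t_0+1$ this yields
\[
 F(t)\le F_*+2K\epsilon_h+\theta^{-C}\exp\Bigl(-\frac{t-t_0-1}{2K}\Bigr).
\]
Take the constant in the statement of the theorem sufficiently large. Then each of the last two terms
is at most $\theta$ when $t=nh$ satisfies the condition in \eqref{eq:main}. By \eqref{eq:F-lower},
\[
 (1-\theta)\,\E[H(Y_{nh})]\le H_*+CN\theta\log\frac1\theta.
\]
Since $H_*\ge cN$ and $\theta\le1/2$, returning to the original units proves \eqref{eq:main}.\qed

\section{A lower bound and two examples}\label{sec:examples}

We prove Proposition~\ref{prop:sharp}, working in the original units.

\begin{proof}[Proof of \textup{(i)}]
Put $m_n:=\int y\dd\mu_{X_n}-\int y\dd\nu$. The average of the barycenters $b_i$ is the mean of $\nu$, and
the noise is a martingale difference. Hence $\E[m_n]=(1-h)^nm_0$. Now use
$E(X_n)\ge\frac12|m_n|^2$, Jensen's inequality, and $1-h\ge e^{-2h}$.
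\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
Let $\ell:=1/(2k)$, so that $1/N=2\ell^2$. Divide $[0,1]\times[0,2]$ into $2N$ tiles of size
$\ell\times2\ell$, and fix a small $\zeta>0$. Let $\rho$ be the constant $\zeta/2$ plus a bump of mass
$(1-\zeta)/(2N)$ at the center of each tile. The bumps have radius $\zeta\ell$ and a fixed smooth radial
profile. Then $\zeta/2\le\rho\le C\zeta^{-2}$, with $C$ absolute.

Pair the tiles vertically into rectangles of size $\ell\times4\ell$, and let $X$ consist of their centers.
These rectangles are the Voronoi cells of $X$. They have equal masses and centrally symmetric densities.
Thus they are the balanced cells, and $X$ is critical, with $E(X)=\frac12\ell^2(1+O(\zeta))$ and
$D(X)\le4$. Pairing the tiles horizontally gives $E_*\le\frac18\ell^2(1+O(\zeta))$. So $E(X)\ge3E_*$ for
small $\zeta$.

For a smooth positive density, \cite[Theorem~1.1]{GGZ} and the accompanying facet formula state that
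$E\in C^2(\hX)$ and
\[
 D^2E(X)[\Xi,\Xi]=\frac{|\Xi|^2}N-\sum_{i<j}\int_{V_i\cap V_j}\frac{\rho(y)}{|x_i-x_j|}
 \bigl((y-x_i)\cdot\Xi_i-(y-x_j)\cdot\Xi_j+a_i-a_j\bigr)^2\dd\mathcal H^{d-1}(y).
\]
Here $a\in\R^N$ solves the linearized mass constraints. These are exactly the normal equations for
minimizing the displayed sum over $a$, so the sum is at most its value at $a=0$. On the facets
$\rho=\zeta/2$. Each cell has at most four facets, of length at most $4\ell$, and $|x_i-x_j|\ge\ell$. The
sum is therefore at most $C\zeta\ell^2|\Xi|^2$. For small $\zeta$, independently of $k$, the Hessian is
positive definite and $Db(X)=I-ND^2E(X)$ has norm less than one.
\end{proof}

\begin{proof}[Proof of \textup{(iii)}]
Let $q:=30$ and $S:=[0,q^{-2}]\times[0,1]$. Let $\nu$ spread mass $1/2$ uniformly on $S$ and mass $1/2$
uniformly on $S':=[0,1]^2\setminus S$. For a large multiple $j$ of $q$, take $j^2$ heavy sites of mass
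$1/(2j^2)$ and $q^2j^2$ light sites of mass $1/(2q^2j^2)$.

Tile $S$ by $j^2$ squares for the heavy sites, and tile $S'$ by a $qj\times qj$ grid for the light ones.
This gives $E_*\le(qj)^{-2}$. For $X_0$, reverse the roles. Place the heavy sites at the centers of a
$j\times j$ grid on $S'$, and the light sites at the centers of a $qj\times qj$ grid on $S$. Then
$E(X_0)\le j^{-2}\le C/N$.

Write $t=nh$. The function $E-\frac12\sum_ip_i|x_i|^2$ is concave, and
$\nabla_{x_i}E=p_i(x_i-b_i)$. It follows that $\E[E(X_{n+1})]\le\E[E(X_n)]+2h\theta/N$, so
$\E[E(X_n)]\le C(1+t)/N$. Since $\sum_ip_i|x_i-b_i|^2\le2E$ and $Np_i\le C$, summing the increments of the
chain gives
\[
 \E\sum_ip_i|x_{n,i}-x_{0,i}|^2\le C(1+t)^3/N.
\]
At least half of the heavy sites start at distance at least $3/8$ from $S$. If $t\le cN^{1/3}$ and $N$ is
large, then in expectation at least $j^2/4$ of them are still at distance at least $1/4$ from $S$.

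The density is at most one outside $S$. The cell of such a site therefore has mass at least $1/(4j^2)$
outside the disk of area $1/(4j^2)$ centered at the site. It contributes at least $1/(32\pi j^4)$ to the
energy. Hence
\[
 \E[E(X_n)]\ge\frac1{128\pi j^2}\ge\frac{q^2}{128\pi}E_*\ge2E_*.\qedhere
\]
\end{proof}

\begin{remark}
In the last example the obstruction is that sites of different masses must cross a macroscopic
distance. We do not know whether, for comparable but unequal masses, the chain always reaches
$(1+\varepsilon)E_*$ in a time polynomial in $N$.
\end{remark}

\end{document}
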